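\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\N}{{\mathcal N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bS}{{\bf S}}\newcommand{\bY}{{\bf Y}}\newcommand{\bN}{{\bf N}}
\newcommand{\bV}{{\bf V}}\newcommand{\bT}{{\bf T}}\newcommand{\bG}{{\bf G}}
\newcommand{\bL}{{\bf L}}\newcommand{\be}{{\bf e}}\newcommand{\bw}{{\bf w}}
\newcommand{\bg}{{\bf g}}
\newcommand{\hS}{\widehat{\bf S}}\newcommand{\hX}{\widehat{\bf X}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

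\title{Indirect Gaussian Source Coding with Side Information and a Large but Finite
Reproduction Rate: Structural Properties and Exact Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The water-filling solution of Gaussian indirect source coding with side information
lets the decoder use infinitely many reproductions. We refine it to reproduction
codebooks of finite rate, which is the Gaussian cascade problem of Cuff, Su and
El Gamal. We consider nondegenerate jointly Gaussian vectors of a common dimension
with square-error fidelity. Under a monotonicity condition, met for instance by
conditionally independent observations, we find the exact minimum distortion for all
but finitely many encoder rates, once the reproduction rate exceeds a finite
threshold. For scalars satisfying this condition we find the entire rate region below
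an explicit distortion. Without the condition we find, at regular encoder rates, the
leading correction to water-filling. At those rates, side information at the encoder
strictly helps for every large finite reproduction rate. The converse rests on a
structural property of nearly optimal codes that is uniform in the block length.
\end{abstract}

\section{Introduction}

Indirect source coding, in which the encoder has only a noisy view of the source,
goes back to Dobrushin and Tsybakov \cite{DT}. Wyner and Ziv \cite{WZ,W} treated side
information at the decoder. The two features were combined for scalar Gaussian random
variables (RVs) by Yamamoto and Itoh \cite{YI} and Draper and Wornell \cite{DW}, and
for vectors by Tian and Chen \cite{TC}. Stylianou, Gkagkos and Charalambous
\cite[Theorem~1]{SGC} give a water-filling formula for the multivariate rate
distortion function (RDF), valid whether or not the encoder sees the side information.
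The equality of the two RDFs is also known for some non-Gaussian side information
\cite{RG}, and second-order rates are studied in \cite{LL,Z}.

In these results the decoder's estimate may be arbitrarily fine. If the estimate is to
be stored or passed on, it must come from a codebook of finite rate. This is the
cascade problem of Cuff, Su and El Gamal \cite{CSE}. They gave inner and outer bounds,
which do not meet for the sum of two scalar Gaussian RVs. For independent Gaussian
observations, Yang, Grover and Kar \cite{YGK} obtained a lower bound whose gap vanishes
as the distortion tends to zero. The case of an informed encoder was solved by Permuter
and Weissman \cite{PW}. For the uninformed encoder we know of no earlier exact solution
at finite positive rates in a nondegenerate Gaussian case, even for independent scalars.
This paper gives such solutions. For the sources considered, \cite[Theorem~1]{SGC} is
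their limit at infinite reproduction rate.

\subsection{Problem Statement and Discussion}

Let $(X_t,S_t,Y_t)$, $t=1,\dots,n$, be independent copies of a zero-mean jointly
Gaussian triple $(X,S,Y)$. An $(R_1,R_2)$ code consists of a message $M$ with at most
$e^{nR_1}$ values and a reproduction $\widehat X^n=g(M,Y^n)$ with at most $e^{nR_2}$
values. Its distortion is $\frac1n\sum_t\E|X_t-\widehat X_t|^2$. As in \cite{SGC},
a switch $A$ decides whether the encoder sees $Y^n$.

\emph{Switch $A$ Open ($A^{\rm c}$).} The message is a function of $S^n$. The infimum
of the distortion over all $n$ and all codes is $D_{A^{\rm c}}(R_1,R_2)$.

\emph{Switch $A$ Closed ($A$).} The message is a function of $(S^n,Y^n)$. The infimum
is $D_A(R_1,R_2)$.

By time sharing, both functions are convex, hence continuous for $R_1,R_2>0$.
Throughout we assume:
\begin{itemize}
\item[(A)] $X,S,Y\in\mathbb R^d$, the covariance of $(S,Y)$ is nonsingular, and
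$\E(X|S,Y)=A_1S+A_2Y$ with $A_1,A_2$ invertible.
\end{itemize}
Invertibility of $A_1$ is hypothesis (i) of \cite[Theorem~1]{SGC}; we ask the same of
the side information. Replacing $S,Y$ by $A_1S,A_2Y$, we may assume
\[
\E(X|S,Y)=S+Y,\qquad Y=HS+N,\qquad N\sim\N(0,\Phi)\ \text{independent of }S .
\]
Put $F=I+H$ and $\Omega=H\T\Phi^{-1}$. The exact results use the monotonicity condition
\begin{itemize}
\item[(M)] $\Omega+\Omega\T\succeq0$.
\end{itemize}

\begin{remark}
The cross term in the logarithm of the density of $(S,Y)$ is $s\T\Omega y$. For two
observations of $X$ in independent nondegenerate noises, the distributed estimation
model of \cite{SGC}, integrating out $X$ gives $\Omega=Q_{X|S,Y}^{-1}$. So (M) holds
for that model and for all nearby covariances. It also holds when $S$ and $Y$ are
independent. For $d=1$ it says that the normalized $S$ and $Y$ are nonnegatively
correlated.
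\end{remark}

\subsection{Notation}

Logarithms are natural. Covariances and conditional covariances are written $Q_S$ and
$Q_{S|Y}$. We set
\[
Q=Q_{S|Y}=(Q_S^{-1}+\Omega H)^{-1},\qquad Q_0=Q_{S+Y},\qquad \Delta^-=\tr Q_{X|S,Y}.
\]
Bold letters denote blocks, viewed as matrices with $n$ columns. We write
$\ip{\bf A}{\bf B}=\frac1n\E({\bf A}{\bf B}\T)$ and
$\|{\bf A}\|^2=\tr\ip{\bf A}{\bf A}$. A block with law $\N(\bL,\Sigma)$ has mean
$\bL$ and independent Gaussian columns of covariance $\Sigma$. A \emph{standard} block
has law $\N(0,I)$. No constant in $O(\cdot)$ or $o(\cdot)$ depends on $n$ or on the code.

\subsection{Main Contribution and Organisation}

For $0\prec\Sigma\preceq Q$ define $\rho(\Sigma)=\frac12\log(\det Q/\det\Sigma)$ and
\[
K=(\Sigma^{-1}-\Omega H)^{-1},\quad W=Q_S-K,\quad J=I+\Sigma\Omega,\quad
P=J(HKH\T+\Phi)J\T .
\]
These matrices describe the Gaussian test channel in which $S=V+\widetilde S$, with
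$V\sim\N(0,W)$, $\widetilde S\sim\N(0,K)$ and $N$ independent. It has
$Q_{S|V,Y}=\Sigma$, $I(S;V|Y)=\rho(\Sigma)$, and
\begin{equation}\label{eq:T}
T:=\E(X|V,Y)=\Sigma K^{-1}V+JY=FV+\widetilde T,\qquad \widetilde T=J(H\widetilde S+N).
\end{equation}
Here $Q_T=Q_0-\Sigma$ and $Q_{\widetilde T}=P=FKF\T+\Phi-\Sigma$. When $J$ is
invertible, let $\nu_1,\dots,\nu_d$ be the eigenvalues of
$KQ_S^{-1}(I+WF\T P^{-1}F)$, which are positive (see the proof of
Lemma~\ref{lem:real}), and put
\[
\Psi(\Sigma)=\frac12\log\det(Q_0-\Sigma)-\frac12\sum_{i=1}^d\log^+\nu_i .
\]
Under (M), $\det J=\det(I+\Sigma^{1/2}\Omega\Sigma^{1/2})\ne0$ for every
$\Sigma\succeq0$.

Let $q_i$ be the eigenvalues of $Q$; they are the numbers $d_i^{-2}$ of \cite{SGC}.
For $R_1>0$, choose $\xi$ with $R_1=\frac12\sum_i\log^+(q_i/\xi)$. Obtain $\Sigma^*$
from $Q$ by replacing each $q_i$ with $\min(q_i,\xi)$. Then \cite[Theorem~1]{SGC} reads
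\[
D_A(R_1,\infty)=D_{A^{\rm c}}(R_1,\infty)=D_{\rm wf}(R_1):=\Delta^-+\tr\Sigma^* .
\]
Let the $r\ge1$ columns of $U_+$ be orthonormal eigenvectors for the $q_i>\xi$. We call
$R_1$ \emph{regular} if $\xi\notin\{q_1,\dots,q_d\}$ and, at $\Sigma=\Sigma^*$, both
$J$ and
\begin{equation}\label{eq:reg}
U_+\T(K-KF\T P^{-1}FK)U_+
\end{equation}
are invertible.

\begin{theorem}[Multivariate sources]\label{thm:main}
Assume (A).

(a) If (M) holds and $R_1$ is regular, there is a finite $R_2^0$, depending on $R_1$ and
the source, such that for all $R_2\ge R_2^0$,
\begin{equation}\label{eq:main}
D_{A^{\rm c}}(R_1,R_2)=\Delta^-+\min_{0\prec\Sigma\preceq Q,\ \rho(\Sigma)\le R_1}
\Big\{\tr\Sigma+d\,e^{2(\Psi(\Sigma)-R_2)/d}\Big\}.
\end{equation}

(b) With or without (M), if $R_1$ is regular then, as $R_2\to\infty$,
\[
D_{A^{\rm c}}(R_1,R_2)=D_{\rm wf}(R_1)+(1+o(1))\,d\,e^{2(\Psi(\Sigma^*)-R_2)/d}.
\]
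In contrast, $D_A(R_1,R_2)-D_{\rm wf}(R_1)$ is $O(e^{-2R_2/(d-r)})$ if $r<d$, and is
zero for large $R_2$ if $r=d$. Hence $D_A<D_{A^{\rm c}}$ for all large finite $R_2$.

(c) Every sufficiently large $R_1$ is regular. Under (M), all but finitely many $R_1>0$
are regular.
\end{theorem}

For scalars we also obtain an explicit range, which is uniform as $R_1\to\infty$.

\begin{theorem}[Scalar sources]\label{thm:scalar}
Assume (A), $d=1$ and $H\ge0$. For $R_1,R_2>0$ put $\sigma=Qe^{-2R_1}$ and
$\theta=(Q_0-\sigma)e^{-2R_2}$. If $\sigma+6F\theta\le\Phi$, then
\[
D_{A^{\rm c}}(R_1,R_2)=\Delta^-+\sigma+\theta .
\]
Consequently, for $0<\Delta-\Delta^-<\Phi/(6F)$, we have
$D_{A^{\rm c}}(R_1,R_2)\le\Delta$ if and only if $\sigma+\theta\le\Delta-\Delta^-$.
\end{theorem}

\begin{remark}
The coding schemes are those of \cite{CSE,PW}, and the scalar expression
$\sigma+\theta$ is the ``recompress'' upper bound of \cite{CSE}. Our contribution is the
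converse. It borrows two ideas. Coupling a vector to part of a Gaussian noise through
Talagrand's inequality comes from the work of Bai, Wu and \"Ozg\"ur on the relay channel
\cite{BWO}. The noise correlation and the generalized eigenvalues in
Lemma~\ref{lem:real} come from the Gaussian wiretap channel \cite{KW,BLPS}.
\end{remark}

Section~\ref{sec:lower} collects bounds valid for every code. Section~\ref{sec:real}
constructs the test channels and shows that nearly optimal codes imitate them.
Section~\ref{sec:char} proves the two theorems.

\section{Lower Bounds for Arbitrary Codes}\label{sec:lower}

We use Talagrand's inequality \cite{Tal}: any law $\mu$ on $\mathbb R^m$ can be coupled
to the standard Gaussian law $\gamma$ with mean square distance at most
$2D(\mu\|\gamma)$.

Fix an $(R_1,R_2)$ code with the switch open, and define
\[
\hS=\E(\bS|M,\bY),\quad \bT=\hS+\bY,\quad \Sigma=\ip{\bS-\hS}{\bS-\hS},\quad
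\delta=R_1-\rho(\Sigma).
\]
Since $I(\bS;M|\bY)\le nR_1$, we have $0\prec\Sigma\preceq Q$. With $K,W,J,P$ evaluated
at this $\Sigma$, put
\begin{equation}\label{eq:V}
\bV=K(\Sigma^{-1}\hS-\Omega\bY)=\E(\bS-K\Omega\bN\,|\,M,\bY),\qquad
\widetilde\bS=\bS-\bV .
\end{equation}
The linear identities in \eqref{eq:T} then hold for these blocks.

\begin{lemma}\label{lem:basic}
(a) $\E\,D\big({\bf P}_{\bS|M,\bY}\,\|\,\N(\hS,\Sigma)\big)\le n\delta$. In particular
$\delta\ge0$.

(b) Under $\ip\cdot\cdot$, the blocks $\bV,\widetilde\bS,\bN$ are orthogonal, with
second moments $W,K,\Phi$.

(c) The distortion equals $\Delta^-+\tr\Sigma+\|\bT-\hX\|^2$.

(d) For any square-integrable $d\times n$ block $\bT'$, put
$\bar h(\bT')=\frac1nh(\bT')-\frac d2\log2\pi e$. Then
$\|\bT'-\hX\|^2\ge d\,e^{2(\bar h(\bT')-R_2)/d}$.
\end{lemma}

\begin{proof}
(a) The divergence is $\frac n2\log\det(2\pi e\Sigma)-h(\bS|M,\bY)
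=I(\bS;M|\bY)-n\rho(\Sigma)$.
(b) Since $\bS-\hS$ is orthogonal to $\hS$ and $\bY$, the second moments of
$(\bS,\bY,\hS)$ are determined by $\Sigma$. They therefore equal those of the Gaussian
test channel.
(c) This is orthogonality of conditional expectations.
(d) We have $h(\bT')-nR_2\le h(\bT'|\hX)\le\frac{nd}2\log(2\pi e\|\bT'-\hX\|^2/d)$.
\end{proof}

Next we show that further observations of $\bS$ can be processed almost linearly.

\begin{lemma}\label{lem:obs}
Let $\bY'$ be obtained from $(\bS,\bY)$ through a memoryless linear Gaussian channel
whose noise is independent of $(M,\bS,\bY)$. Let $\N(\bL,\Sigma')$, with
$\Sigma'\succ0$, be the posterior of $\bS$ given $(\bY,\bY')$, computed as if the prior
were $\N(\bV,K)$. Then $\ip{\bS-\bL}{\bS-\bL}=\Sigma'$ and
\begin{equation}\label{eq:obs}
\tfrac1nh(\bS|M,\bY,\bY')\ge\tfrac12\log\det(2\pi e\Sigma')-\delta,\qquad
\|\Sigma'^{-1/2}(\E(\bS|M,\bY,\bY')-\bL)\|^2\le2\delta .
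\end{equation}
Moreover, $\overline\bV=\E(\bV|M,\bS)$ satisfies $\|\bV-\overline\bV\|^2=O(\delta)$,
locally uniformly in $\Sigma$.
\end{lemma}

\begin{proof}
The second moment follows from Lemma~\ref{lem:basic}(b). The prior $\N(\bV,K)$ gives the
posterior $\N(\hS,\Sigma)$ after observing $\bY$. So Lemma~\ref{lem:basic}(a) and the
chain rule give
$\E D({\bf P}_{\bS|M,\bY,\bY'}\|\N(\bL,\Sigma'))\le n\delta$. This implies both parts of
\eqref{eq:obs}.

For the last claim, let $\bY'=H\bS+\bN'$, with $\bN'$ an independent copy of $\bN$. Let
$\bV'$ be \eqref{eq:V} evaluated at $(M,\bY')$. Then
$\bL=\Sigma'(K^{-1}\bV+\Omega\bY+\Omega\bY')$ with $\Sigma'^{-1}=K^{-1}+2\Omega H$.
Apply \eqref{eq:obs} also with $\bY$ and $\bY'$ exchanged. The triangle inequality gives
$\|\Sigma'^{1/2}K^{-1}(\bV-\bV')\|^2\le8\delta$. Finally,
$\|\bV-\bV'\|^2=2\|\bV-\overline\bV\|^2$.
\end{proof}

The next lemma is the essential use of (M).

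\begin{lemma}\label{lem:jac}
Under (M), for each message of positive probability the map $\bY\mapsto\bT$ is a smooth
injection with positive Jacobian determinant, and
$\frac1n\E\log\det(\partial\bT/\partial\bY)\ge\log\det J-4\delta$.
\end{lemma}

\begin{proof}
Regard blocks as vectors in $\mathbb R^{nd}$, on which $d\times d$ matrices act
columnwise. By Bayes' rule, $\hS=\nabla\Lambda_M(\Omega\bY)$ for a smooth, strictly
convex log-Laplace transform $\Lambda_M$. Its Hessian is the posterior covariance
$C\succ0$ of $\bS$.

Suppose two points with difference $z$ have the same image. Their values of
$\nabla\Lambda_M$ then differ by $-z$. Strict convexity gives $-z\T\Omega z>0$ unless
$\Omega z=0$. By (M), $\Omega z=0$. The two gradients are therefore equal, and $z=0$.

The Jacobian is $I+C\Omega$. Put $E=\Sigma^{-1/2}C\Sigma^{-1/2}-I$,
$\Omega_1=\Sigma^{1/2}\Omega\Sigma^{1/2}$ and $\Theta=\Omega_1(I+\Omega_1)^{-1}$. Then
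\[
\det(I+C\Omega)=(\det J)^n\det(I+E\Theta).
\]
By (M), $\Gamma=2\Theta-I$ has operator norm at most one. With $B=(2I+E)^{-1}E$ we have
$I+E\Theta=(I+E/2)(I+B\Gamma)$. Let $x_i>-1$ be the eigenvalues of $E$, and let
$b_i=x_i/(2+x_i)\in(-1,1)$. H\"older's inequality for Schatten norms gives
\[
|\tr(B\Gamma)^m|\le\sum_i|b_i|^m,\qquad
\tr B\Gamma\ge\tfrac12\tr E\Gamma-\sum_i(x_i/2-b_i).
\]
Expanding $\log\det(I+B\Gamma)$ in its power series, we get
\[
\log\det(I+E\Theta)-\tr E\Theta\ge
\sum_i\big[\log(1+x_i/2)+\log(1-|b_i|)+|b_i|+b_i-x_i\big].
\]
The summand equals $\log(1+x_i)-x_i$ for $x_i<0$, and $-x_i^2/(2+x_i)$ for $x_i\ge0$.
Since $x-\log(1+x)\ge x^2/(2+2x)$ for $x\ge0$, it is always at least
$-2(x_i-\log(1+x_i))$.

The diagonal blocks of $\E C$ average to $\Sigma$, so $\E\tr E\Theta=\E\tr E=0$. Also
$h(\bS|M,\bY)\le\frac12\E\log\det(2\pi eC)$, so $-\E\log\det(I+E)\le2n\delta$. Taking
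expectations proves the claim.
\end{proof}

\section{Test Channel Realizations and Structural Properties}\label{sec:real}

We rely on two known coding theorems. They pass from finite alphabets to jointly
Gaussian RVs with square error by the usual quantization argument \cite{W,EK}. Continuity
in the rates allows weak inequalities.

\begin{proposition}\label{prop:known}
Let all RVs be jointly Gaussian, with the auxiliary RVs and $\widehat X$ independent of
$X$ given $(S,Y)$.

(a) \cite{PW} If $R_1\ge I(S;\widehat X|Y)$ and $R_2\ge I(S,Y;\widehat X)$, then
$D_A(R_1,R_2)\le\E|X-\widehat X|^2$.

(b) \cite{CSE} Suppose $(U,V)-S-Y$ and $\widehat X-(U,V,Y)-S$ are Markov chains. If
$R_1\ge I(S;U,V|Y)$ and $R_2\ge I(S;U)+I(V,Y;\widehat X|U)$, then
$D_{A^{\rm c}}(R_1,R_2)\le\E|X-\widehat X|^2$.
\end{proposition}

\subsection{Realization with Side Information at Encoder and Decoder}\label{sec:closed}

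Take the test channel \eqref{eq:T} at $\Sigma^*$. The covariance
$Q_{V|S}=W-WQ_S^{-1}W$ has rank $r$, and so does $Q_{T|S,Y}$. Let $\widehat X$ be $T$
plus independent Gaussian noise of variance $\theta\le1$ in each of the $d-r$ directions
of $\ker Q_{T|S,Y}$. Then
\[
I(S;\widehat X|Y)\le R_1,\qquad I(S,Y;\widehat X)=\tfrac{d-r}2\log\tfrac1\theta+O(1),
\]
and the distortion is $D_{\rm wf}+(d-r)\theta$. Since $D_A\ge D_{\rm wf}$,
Proposition~\ref{prop:known}(a) proves the assertions on $D_A$ in
Theorem~\ref{thm:main}(b).

\subsection{Realization with Side Information Only at the Decoder}

The converse will produce the following single-letter quantity. Let $\Xi$ be a
$d\times d$ matrix with $\|\Xi\|_{\rm op}<1$. Let $\widetilde S'\sim\N(0,K)$ and
$\widetilde T\sim\N(0,P)$ be jointly Gaussian and independent of $V$, with
cross-covariance $K^{1/2}\Xi P^{1/2}$. With $S'=V+\widetilde S'$ and
$T=FV+\widetilde T$, define
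\[
\beta(\Sigma,\Xi)=I(S';T)+h(\widetilde T|\widetilde S')-\tfrac d2\log2\pi e
=\tfrac12\log\det(Q_0-\Sigma)-I(V;T|S').
\]
Let $\mathcal M$ be the set of $\Sigma$ for which $Q-\Sigma\succeq0$ has rank $r$.

\begin{lemma}\label{lem:real}
(a) Suppose $\rho(\Sigma)\le R_1$, $J$ is invertible, and
$\theta=e^{2(\Psi(\Sigma)-R_2)/d}$ satisfies $\theta I\preceq P$. Then
$D_{A^{\rm c}}(R_1,R_2)\le\Delta^-+\tr\Sigma+d\theta$.

(b) Let $R_1$ be regular. Then $\Psi$ is Lipschitz on a neighbourhood of $\Sigma^*$ in
$\mathcal M$. There is $\eta>0$ such that each $\Sigma$ in this neighbourhood admits a
$\Xi$ with $\|\Xi\|_{\rm op}\le1-\eta$ and $\beta(\Sigma,\Xi)\ge\Psi(\Sigma)$.
\end{lemma}

\begin{proof}
Write $V=Lv$, with $v$ standard and $L$ of full column rank. Put $F_1=K^{-1/2}L$,
$F_2=P^{-1/2}FL$ and $J_i=F_i\T F_i$. Diagonalize simultaneously:
\[
I+J_1=Z\T Z,\qquad I+J_2=Z\T\diag(\nu_i)Z .
\]
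By Sylvester's determinant identity, these $\nu_i$ are the ones in the definition of
$\Psi$, apart from eigenvalues equal to one.

(a) Let $\mathcal U$ be the span of the columns of $Z^{-1}$ with $\nu_i<1$, and let $U$
be the orthogonal projection of $v$ on $\mathcal U^\perp$. Comparing the determinants of
the two quadratic forms on $\mathcal U$ gives
$I(V;T|U)-I(V;S|U)=\frac12\sum_{\nu_i<1}\log\nu_i$. Likewise
$I(V;T)-I(V;S)=\frac12\sum_i\log\nu_i$. Subtracting,
\[
I(S;U)+\tfrac12\log\det Q_{T|U}=\Psi(\Sigma).
\]
Since $Q_{T|U}\succeq P\succeq\theta I$, we can generate $\widehat X$ from $(T,U)$ so that
$T-\widehat X\sim\N(0,\theta I)$ is independent of $(\widehat X,U)$. Then
$I(S;U)+I(V,Y;\widehat X|U)=R_2$, and Proposition~\ref{prop:known}(b) applies.

(b) The rank of $W=K(\Sigma^{-1}-Q^{-1})Q_S$ is $r$ on $\mathcal M$. So $L$ can be chosen
smoothly near $\Sigma^*$, and the $\nu_i$, hence $\Psi$, are Lipschitz there. At
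$\Sigma^*$, the range of $L$ is that of $KU_+$. Thus $J_1-J_2$ is congruent to
\eqref{eq:reg}, and is invertible.

Define $J_0$ by $I+J_0=Z\T\diag(\max(1,\nu_i))Z$. Then $J_0\succeq J_1\succ0$ and
$J_0\succeq J_2$, and $J_0$ depends continuously on $(J_1,J_2)$. Set
\[
K^{-1/2}\widetilde S'=F_1z+n_1,\qquad P^{-1/2}\widetilde T=F_2z+n_2,
\]
with $z\sim\N(0,J_0^{-1})$ and $n_i\sim\N(0,I-F_iJ_0^{-1}F_i\T)$ independent. The pair
$(S',T)$ is a degraded version of $v+z$, so
\[
I(V;T|S')\le I(v;v+z)-I(v;S')=\tfrac12\sum_i\log^+\nu_i .
\]
Hence $\beta\ge\Psi$ for $\Xi=F_1J_0^{-1}F_2\T$.

If $\|\Xi\|_{\rm op}=1$, the two positive contractions $J_0^{-1/2}J_iJ_0^{-1/2}$ have a
common nonzero fixed vector, which makes $J_1-J_2$ singular. So $\|\Xi\|_{\rm op}<1$ at
$\Sigma^*$, and continuity gives $\eta$.
\end{proof}

\subsection{Structural Properties of Nearly Optimal Codes}

We return to the code of Section~\ref{sec:lower}. In this subsection $\delta$ is
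sufficiently small and $\Sigma$ is sufficiently close to $\Sigma^*$. Because the code may
use binning, the law of $\bS$ given $M$ can be far from Gaussian. The next theorem
nevertheless recovers the decomposition $S=V+\widetilde S$. It is essential for the exact
result that all its error bounds are \emph{linear} in $\delta$.

\begin{theorem}[Approximate realization]\label{thm:struct}
On an extension of the probability space there are a block $\bV^\circ$ and a standard
block $\bG$ independent of it, such that $\bN$ is independent of
$(M,\bS,\bV^\circ,\bG)$ and the errors $\be_1=\bV-\bV^\circ$ and
$\be_2=\widetilde\bS-K^{1/2}\bG$ satisfy
\[
\|\be_i\|^2=O(\delta),\quad \ip{\be_i}\bG=O(\delta),\quad \ip{\be_i}\bN=0\quad(i=1,2),
\qquad \ip{\be_2}{\bV^\circ}=O(\delta).
\]
\end{theorem}

\begin{proof}
A \emph{copy} is a tuple distributed as $(M,\bS,\bY,{\bf A})$, where ${\bf A}$ is an
independent standard $d\times n$ block. Stack $K^{-1/2}\widetilde\bS$, $\Phi^{-1/2}\bN$
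and ${\bf A}$ into a $3d\times n$ block $\bw$. By Lemma~\ref{lem:basic}(b),
$\ip\bw\bw=I$ and $\ip\bV\bw=0$. Call an orthogonal $3d\times3d$ matrix $\Pi$
\emph{realizable} if two copies, labelled $0$ and $1$, can be coupled so that
\begin{equation}\label{eq:realizable}
\|\bV^1-\bV^0\|^2=O(\delta),\qquad \|\bw^1-\Pi\bw^0\|^2=O(\delta),\qquad
\ip{\bV^1}{\bw^0}=O(\delta).
\end{equation}

\emph{Step 1: a product of boundedly many realizable matrices is realizable.}
Glue a coupling of copies $0,1$ for $\Pi$ to a coupling of copies $1,2$. The first two
bounds follow from the triangle inequality. For the third, Cauchy--Schwarz gives
\[
\ip{\bV^2}{\bw^0}=\ip{\bV^2-\bV^1}{\Pi\T\bw^1}+O(\delta)
=\ip{\bV^2}{\bw^1}\Pi+O(\delta)=O(\delta).
\]

\emph{Step 2: elementary matrices.}
Let $\mathcal E_1\subset\mathbb R^{3d}$ consist of the $u$ for which $u\T\bw$ is a linear
combination of rows of $\bN$ and ${\bf A}$. Define $\mathcal E_2$ likewise from
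$\bS-\hS=\Sigma K^{-1}\widetilde\bS-\Sigma\Omega\bN$ and ${\bf A}$. An orthogonal matrix
is \emph{elementary} if it fixes $\mathcal E_1^\perp$ or $\mathcal E_2^\perp$ pointwise.
We show that these are realizable, with uniform constants.

For $\mathcal E_1$, keep $(M,\bS)$ and apply the orthogonal map to the standard block
$(\Phi^{-1/2}\bN,{\bf A})$. This gives another copy. The first two bounds in
\eqref{eq:realizable} follow from Lemma~\ref{lem:obs}. The block $\bV^1$ is orthogonal to
$(\bN^1,{\bf A}^1)$, hence to $(\bN^0,{\bf A}^0)$. Finally,
$\E(\bV^1-\bV^0|M,\bS)=0$, so
\[
\ip{\bV^1}{\widetilde\bS^0}=\ip{\bV^1-\bV^0}{\bS-\bV^0}
=\ip{\bV^1-\bV^0}{\overline\bV-\bV^0}=O(\delta).
\]

For $\mathcal E_2$, apply Talagrand's inequality conditionally on $(M,\bY)$. It gives a
standard block ${\bf Z}$, independent of $(M,\bY,{\bf A})$, with
$\|\Sigma^{-1/2}(\bS-\hS)-{\bf Z}\|^2\le2\delta$. Keep $(M,\bY)$, and apply the orthogonal
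map to $({\bf Z},{\bf A})$ to get $({\bf Z}^1,{\bf A}^1)$. Draw $\bS^1$ from the
conditional law of $\bS$ given $(M,\bY,{\bf Z})$, evaluated at $(M,\bY,{\bf Z}^1)$. This
gives another copy. Both $\bV$ and $\bY-H\bV$ are unchanged, and the rows of the latter
correspond to $\mathcal E_2^\perp$. So \eqref{eq:realizable} holds.

\emph{Step 3: every orthogonal matrix is realizable.}
We have $\mathcal E_1+\mathcal E_2=\mathbb R^{3d}$, and the last coordinate vector $u_0$
lies in both spaces. For $\Pi_i$ elementary of type $\mathcal E_i$, consider
$(\Pi_1,\Pi_2)\mapsto\Pi_1\Pi_2u_0$. Its derivative at the identity has range
\[
(\mathcal E_1\cap u_0^\perp)+(\mathcal E_2\cap u_0^\perp)=u_0^\perp .
\]
So its image contains a spherical cap around $u_0$. By the implicit function theorem with
parameters, the radius $\alpha>0$ of the cap can be taken independent of $\Sigma$ near
$\Sigma^*$. Since the maps are isometries, products of $2m$ elementary matrices carry
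$u_0$ to every point within spherical distance $m\alpha$. Thus every reflection is
conjugate, by a product of bounded length, to the elementary reflection along $u_0$.
Every orthogonal matrix is a product of at most $3d$ reflections, so Step 1 applies.

\emph{Step 4.}
Realize the matrix that exchanges the first and third parts of $\bw$. Put
$\bV^\circ=\bV^0$ and $\bG={\bf A}^0$, which are independent. Take
$(M,\bS)=(M^1,\bS^1)$, and draw $\bN$ afresh. The resulting $\bV$ satisfies
$\|\bV-\bV^1\|^2=O(\delta)$ by Lemma~\ref{lem:obs}, so $\|\be_i\|^2=O(\delta)$.

Now $\bG$ is within $O(\sqrt\delta)$ of $K^{-1/2}(\bS-\overline\bV)$, which is orthogonal
to $\bV-\bV^1$. Therefore $\ip{\be_1}\bG=\ip{\bV^1}\bG+O(\delta)=O(\delta)$. It follows
that
\[
\ip{\be_2}{\bV^\circ}=-\ip{\widetilde\bS}{\be_1}=-K^{1/2}\ip\bG{\be_1}+O(\delta)=O(\delta).
\]
Lemma~\ref{lem:basic}(b) gives $\ip{\be_i}\bN=0$.

Finally, let $\Lambda=\ip{K^{-1/2}\widetilde\bS}\bG=I+O(\sqrt\delta)$. The residual of the
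linear regression of $K^{-1/2}\widetilde\bS$ on $\bG$ has squared norm $O(\delta)$, so
$\Lambda\Lambda\T=I+O(\delta)$. Replace $\bG$ by
$(\Lambda\Lambda\T)^{-1/2}\Lambda\bG$. This rotation is $I+O(\sqrt\delta)$, so it
preserves the bounds already shown, and it makes $\ip{\be_2}\bG=O(\delta)$.
\end{proof}

We deduce a lower bound on the entropy of the decoder's estimate.

\begin{theorem}[Entropy of the estimate]\label{thm:entropy}
Let $J$ be invertible at $\Sigma^*$, and fix $\eta>0$. The following hold uniformly for
$\|\Xi\|_{\rm op}\le1-\eta$.

(a) Under (M), $\bar h(\bT)\ge\beta(\Sigma,\Xi)-O(\delta)$.

(b) With or without (M), for every sufficiently small $\varepsilon>0$ there is a block
$\bT'$ with
\[
\E(\bT'|M,\bY)=\bT,\qquad
\|\bT'-\bT\|^2\le\frac{2\delta\|\Sigma\|_{\rm op}}{1-\varepsilon},\qquad
\bar h(\bT')\ge\beta(\Sigma,\Xi)-O_\varepsilon(\sqrt\delta).
\]
\end{theorem}

\begin{proof}
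Start from Theorem~\ref{thm:struct}. With a fresh standard block $\bG''$, define the
standard blocks
\[
\bg=P^{-1/2}J(HK^{1/2}\bG+\bN),\qquad \bG'=\Xi\bg+(I-\Xi\Xi\T)^{1/2}\bG''.
\]
Using fresh randomness, draw $\bS'$ from the conditional law of $\bS$ given
$(\bV^\circ,\bG)$, evaluated at $(\bV^\circ,\bG')$. Then $\bS'$ is exactly $\N(0,Q_S)$,
and
\[
\bS'=\bV^\circ+K^{1/2}\bG'+\be',\qquad \bT=F\bV^\circ+P^{1/2}\bg+\be .
\]
Here $\be=F\be_1+JH\be_2$, and $(\bV^\circ,\bG',\be')$ has the law of
$(\bV^\circ,\bG,\be_1+\be_2)$.

The column covariance of $(\bG,\bN,\bG')$ is uniformly positive definite. For small
$\varepsilon$ we can therefore split $\bN=\bN_0+\bN_1$, in a jointly Gaussian way, with
$\bN_1\sim\N(0,\varepsilon\Phi)$ independent of $(\bG,\bN_0,\bG')$. We generate the
splitting from $(\bG,\bN,\bG')$ and fresh noise. With ${\bf B}=(\bG,\bN_0)$, the block
$\bN_1$ is then independent of $\mathcal F=(M,\bS,\bV^\circ,\bG',{\bf B})$.

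Since $\bS'-(\bV^\circ,\bG')-\bT$ is a Markov chain,
\begin{align}
h(\bT)&\ge I(\bS';\bT)+h(\bT|\bV^\circ,\bG')\nonumber\\
&\ge I(\bS';\bT)+\big[h({\bf B}|\bG')-h({\bf B}|\bG',\bT-F\bV^\circ)\big]
+h(\bT|\mathcal F).\label{eq:three}
\end{align}
The bracket is a lower bound on $I({\bf B};\bT|\bV^\circ,\bG')$, because $\bV^\circ$ is
independent of $({\bf B},\bG')$.

(a) We bound the three terms of \eqref{eq:three}. The conditional mean of
$({\bf B},\bG')$ given $(M,\bS,\bV^\circ,\bG,\bN)$ is linear in $(\bG,\bN)$. By
Theorem~\ref{thm:struct}, the inner products of $\be$ with ${\bf B}$, $\bG'$ and $\bg$
are therefore $O(\delta)$. Similarly
$\ip{\be'}\bg=\ip{\be'}{\bG'}\Xi=O(\delta)$. Hence
\begin{align*}
\ip{\bS'}\bT&=\big(\ip{\bV^\circ}{\bV^\circ}+\ip{\be_1}{\bV^\circ}
+\ip{\bV^\circ}{\be_1}\big)F\T+K^{1/2}\Xi P^{1/2}+O(\delta)\\
&=WF\T+K^{1/2}\Xi P^{1/2}+O(\delta).
\end{align*}
Also $\ip\bT\bT=Q_0-\Sigma$. So $(\bS',\bT)$ has the second moments of the uniformly
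nondegenerate pair $(S',T)$, up to $O(\delta)$. As $\bS'$ is Gaussian, the maximum entropy
bound on $h(\bS'|\bT)$ shows that the first term is at least $n[I(S';T)-O(\delta)]$.

In the same way, $({\bf B},\bG',\bT-F\bV^\circ)$ has the second moments of
$({\bf B},\bG',P^{1/2}\bg)$, up to $O(\delta)$. The latter triple is uniformly
nondegenerate, since $P^{1/2}\bg$ contains the independent summand $J\bN_1$. So the
second term is at least $h(P^{1/2}\bg|\bG')-h(J\bN_1)-nO(\delta)$.

Given $\mathcal F$, the block $\bY$ is a translate of $\bN_1$. By Lemma~\ref{lem:jac} and
a change of variables, the third term is at least $h(J\bN_1)-4n\delta$. Now add the three
bounds, with $\varepsilon$ fixed, and use
$h(P^{1/2}\bg|\bG')=nh(\widetilde T|\widetilde S')$.

(b) Let $\bY'=H\bS+\bN_0$ and $\Omega'=\Omega/(1-\varepsilon)$, and define
\[
\bV'=\E(\bS-K\Omega'\bN_0\,|\,M,\bY'),\qquad \bT'=\Sigma K^{-1}\bV'+J\bY .
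\]
We have $\bY=\bY'+\bN_1$ and $\E(\bN_0|M,\bS,\bN)=(1-\varepsilon)\bN$. So \eqref{eq:V}
gives $\E(\bV'|M,\bY)=\bV$, and $\E(\bT'|M,\bY)=\bT$.

In Lemma~\ref{lem:obs} we now have $\Sigma'^{-1}=K^{-1}+\Omega'H$ and
$\E(\bS|M,\bY,\bY')-\bL=\Sigma'K^{-1}(\bV'-\bV)$. Hence
$\|\Sigma'^{1/2}K^{-1}(\bV'-\bV)\|^2\le2\delta$. Since
$\Sigma\preceq\Sigma'/(1-\varepsilon)$, the bound on $\|\bT'-\bT\|^2$ follows.

Apply \eqref{eq:three} to $\bT'$. The second moments in the first two terms change by
$O(\sqrt\delta)$. The third term equals $h(J\bN_1)$, because $\bV'$ is a function of
$\mathcal F$.
\end{proof}

\section{Characterizations of the Minimum Distortion}\label{sec:char}

\subsection{Multivariate Sources}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a regular $R_1$ and put $\vartheta=e^{-2R_2/d}$. Limits are taken as $R_2\to\infty$.
Lemma~\ref{lem:real}(a) at $\Sigma^*$ gives the upper bound in (b). Under (M), $\Psi$ is
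continuous and $P$ is uniformly positive definite on the compact feasible set of
\eqref{eq:main}. So the same lemma gives the upper bound in (a) for large $R_2$.

For the converses it suffices to consider codes with distortion at most
$D_{A^{\rm c}}+\vartheta$, which is $D_{\rm wf}+O(\vartheta)$. Consider the strictly
convex function $\mathcal L(\Sigma)=\tr\Sigma+2\xi\rho(\Sigma)$. Its gradient at
$\Sigma^*$ is $I-\xi(\Sigma^*)^{-1}$. This matrix vanishes on the range of $U_+$ and is
negative definite on the orthogonal complement. So $\Sigma^*$ is the unique minimizer of
$\mathcal L$ on $0\prec\Sigma\preceq Q$. For our codes,
\begin{equation}\label{eq:lag}
\mathcal L(\Sigma)-\mathcal L(\Sigma^*)+2\xi\delta=\tr\Sigma-\tr\Sigma^*=O(\vartheta).
\end{equation}
Hence $\delta=O(\vartheta)$ and $\Sigma\to\Sigma^*$, uniformly over the codes.

Define $\Sigma_1\in\mathcal M$ by setting the $d-r$ smallest eigenvalues of $Q-\Sigma$ to
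zero, and let $\omega=\tr(\Sigma_1-\Sigma)=o(1)$. The matrix $\Sigma_1-\Sigma$ is positive
semidefinite, and its range lies in a subspace converging to $\ker U_+\T$. So, for a
constant $\alpha>0$,
\begin{equation}\label{eq:inactive}
\mathcal L(\Sigma_1)\le\mathcal L(\Sigma)-\alpha\omega .
\end{equation}
Take the $\Xi$ that Lemma~\ref{lem:real}(b) provides for $\Sigma_1$. The function $\beta$
is smooth in $\Sigma$, uniformly for $\|\Xi\|_{\rm op}\le1-\eta$. Therefore
\begin{equation}\label{eq:beta}
\beta(\Sigma,\Xi)\ge\Psi(\Sigma_1)-O(\omega).
\end{equation}

(a) We have $0\le R_1-\rho(\Sigma_1)=O(\delta+\omega)$. Since $Q\ne\Sigma^*$, there is
$0\le\tau=O(\delta+\omega)$ such that
$\Sigma_2=\Sigma_1-\tau(Q-\Sigma_1)\in\mathcal M$ satisfies $\rho(\Sigma_2)=R_1$. The
derivative of $\mathcal L$ at $\Sigma^*$ along $Q-\Sigma^*$ is zero, so
$\mathcal L(\Sigma_2)=\mathcal L(\Sigma_1)+o(\delta+\omega)$. With \eqref{eq:inactive},
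this gives
\[
\tr\Sigma\ge\tr\Sigma_2+2\xi\delta+\alpha\omega-o(\delta+\omega).
\]
Theorem~\ref{thm:entropy}(a), \eqref{eq:beta} and the Lipschitz property of $\Psi$ give
$\bar h(\bT)\ge\Psi(\Sigma_2)-O(\delta+\omega)$. By Lemma~\ref{lem:basic}(d),
\[
\|\bT-\hX\|^2\ge d\,e^{2(\Psi(\Sigma_2)-R_2)/d}-O\big(\vartheta(\delta+\omega)\big).
\]
Add the last two displays. For large $R_2$, the term $2\xi\delta+\alpha\omega$ dominates
both errors. So the distortion is at least
$\Delta^-+\tr\Sigma_2+d\,e^{2(\Psi(\Sigma_2)-R_2)/d}$. As $\Sigma_2$ is feasible in
\eqref{eq:main}, part (a) follows.

(b) Take $\bT'$ from Theorem~\ref{thm:entropy}(b). By \eqref{eq:beta},
$\bar h(\bT')\ge\Psi(\Sigma^*)-o(1)$ for fixed $\varepsilon$. As $\hX$ is a function of
$(M,\bY)$, we have $\|\bT-\hX\|^2=\|\bT'-\hX\|^2-\|\bT'-\bT\|^2$. Also
$\|\Sigma\|_{\rm op}\le\xi+o(1)$. By \eqref{eq:lag} and Lemma~\ref{lem:basic}, the
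distortion is at least
\[
D_{\rm wf}+2\xi\delta-\frac{2\delta(\xi+o(1))}{1-\varepsilon}
+(1-o(1))\,d\,e^{2(\Psi(\Sigma^*)-R_2)/d}.
\]
The bound $\delta=O(\vartheta)$ does not depend on $\varepsilon$. Subtract $D_{\rm wf}$,
divide by $\vartheta$, let $R_2\to\infty$, and then let $\varepsilon\to0$. The claims on
$D_A$ were proved in Section~\ref{sec:closed}.

(c) The $q_i$ divide the range of $\xi$ into finitely many intervals. On each of them
$U_+$ is fixed and $\Sigma^*=\xi U_+U_+\T+\Sigma_0$, with $\Sigma_0$ constant and
$\Sigma_0U_+=0$. So the determinant of \eqref{eq:reg} is a rational function of $\xi$ on
that interval. Continue this formula to $\xi\downarrow0$.

The matrix $I-\Sigma^*\Omega H$ stays invertible, because
$0\preceq\Sigma^*\preceq Q$. Hence
\[
KU_+=\xi(I-\Sigma^*\Omega H)^{-1}U_+=O(\xi),\qquad U_+\T KU_+\succeq\xi I .
\]
The matrix $J$ is invertible at $\xi=0$ under (M). It is also invertible at $\xi=0$ for
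the lowest interval, where $\Sigma_0=0$. In both cases $P^{-1}$ is bounded near $\xi=0$,
so \eqref{eq:reg} is at least $(\xi-O(\xi^2))I\succ0$ for small $\xi$. This proves the
first claim. Under (M) it shows that each of the rational functions is nonzero, and so
has finitely many zeros.
\end{proof}

\subsection{Scalar Sources}

Here a single coupling replaces Theorem~\ref{thm:struct}, and the constants can be
tracked.

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
At $\Sigma=\sigma<\Phi$ we have $P=F^2K+\Phi-\sigma$. Thus $\nu_1\le1$ and $\theta\le P$,
and Lemma~\ref{lem:real}(a) gives achievability.

Now take any code. Then $\Sigma e^{-2\delta}=\sigma$, so $x=\Sigma-\sigma\ge0$. We may
assume $x\le\theta$, since otherwise the converse is immediate. Then
$b=\Phi-\Sigma\ge(6F-1)\theta$.

Split $\bN=\bN_0+\bN_1$ into independent Gaussian parts, with $\bN_1$ of variance
$\Phi/J$. This is possible because $J=1+\Sigma H/\Phi\ge1$. Apply Lemma~\ref{lem:obs} to
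$\bY'=H\bS+\bN_0$. The variance of $\bN_0$ is $H\Sigma/J$, and substitution gives
\[
\Sigma'=\Sigma/F,\qquad F\bL=\Sigma K^{-1}\bV+J\bY',\qquad \bT=F\bL+J\bN_1 .
\]
These formulas also hold for $H=0$, where $\bY'=0$. The variance of $J\bN_1$ is
$F^2\Sigma'+b$. So we can write $J\bN_1=F\sqrt{\Sigma'}\,\bG_1+\sqrt b\,\bG_2$, with
independent standard blocks $\bG_1,\bG_2$ that are independent of $(M,\bS,\bY')$.

Let $\hS'=\E(\bS|M,\bY')$ and $m=\|\bS-\hS'\|^2$, so that $\|\bL-\hS'\|^2=\Sigma'-m$.
Apply Talagrand's inequality, conditionally on $(M,\bY')$, to
$e^\delta(\bS-\hS')/\sqrt{\Sigma'}$. This produces a block $\bS'$ such that
$(M,\bY',\bS')$ has the law of $(M,\bY',\bS)$, and $\bG_2$ is independent of
$(M,\bY',\bG_1,\bS')$. The second moments cancel from the two sides of the inequality.
The entropy bound in \eqref{eq:obs} then leaves
$\ip{\bS'-\hS'}{\bG_1}\ge\sqrt{\Sigma'}e^{-\delta}$.

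Put
\[
\be=\bT-F\bS'-\sqrt b\,\bG_2=F(\bL-\hS')+F\big(\sqrt{\Sigma'}\,\bG_1-\bS'+\hS'\big).
\]
Then
\[
\|\be\|^2\le2F^2\big[(\Sigma'-m)+(\Sigma'+m-2\Sigma'e^{-\delta})\big]
=4F\Sigma(1-e^{-\delta})\le4Fx .
\]
Moreover $\ip\be{\bG_2}=\Sigma K^{-1}\ip\bV{\bG_2}=0$, because $\E(\bG_2|M,\bS,\bN)$ is a
multiple of $\bN$. Thus $\|\bT-F\bS'\|^2=b+\|\be\|^2$.

Let $a=F^2Q_S$, so that $\|\bT\|^2=Q_0-\Sigma=a+b$. With $\lambda=a/(a+b)$, expanding the
square gives $\|F\bS'-\lambda\bT\|^2=\lambda(b+\|\be\|^2)$. As $\bS'$ is Gaussian,
\[
\tfrac1nI(\bS';\bT)\ge\tfrac12\log\frac{a+b}{b+4Fx}.
\]

The posterior covariance $C$ of Lemma~\ref{lem:jac} satisfies
$\E\log\det C\ge n\log\sigma$. Change variables, and apply Jensen's inequality to the
convex function $u\mapsto\log(1+\Omega e^u)$. This gives
\[
\tfrac1nh(\bT|\bS')\ge\tfrac1nh(\bT|M,\bY',\bG_1)
\ge\tfrac12\log\frac{2\pi eb}{J^2}+\log(1+\Omega\sigma)
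\ge\tfrac12\log(2\pi eb)-\frac{Hx}{b}.
\]
Adding the last two displays,
$\bar h(\bT)\ge\frac12\log(Q_0-\sigma-x)-(2F+H)x/b$. Since $Q_0-\sigma\ge b$,
Lemma~\ref{lem:basic}(d) yields
\[
\|\bT-\hX\|^2\ge\theta\Big(1-\frac{(1+4F+2H)x}{b}\Big)
=\theta-\frac{(6F-1)\theta}{b}\,x\ge\theta-x .
\]
So the distortion is at least $\Delta^-+\sigma+\theta$.

For the last statement, note that the formula applies whenever
$\sigma+\theta\le\Phi/(6F)$. If $\sigma+\theta$ is larger, increase the rates until
equality holds. Monotonicity then shows that
$D_{A^{\rm c}}\ge\Delta^-+\Phi/(6F)>\Delta$ at the original rates.
\end{proof}

\begin{example}
Let $X=S+Y$, where $S$ and $Y$ have unit variance and correlation $\frac12$. Then
$Q=\Phi=\frac34$, $Q_0=3$ and $F=\frac32$. For every $0<\Delta<\frac1{12}$, the rate
region with the switch open is exactly
\[
\tfrac34e^{-2R_1}+\big(3-\tfrac34e^{-2R_1}\big)e^{-2R_2}\le\Delta .
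\]
At the water-filling rate $R_1=\frac12\log\frac3{4\Delta}$, no finite $R_2$ suffices. With
the switch closed, the realization of Section~\ref{sec:closed} attains this $R_1$ with
$R_2=\frac12\log\frac{3-\Delta}{\Delta(1-4\Delta/3)}$.
\end{example}

\section{Conclusion}

We have refined the water-filling solution of \cite{SGC} to reproduction codebooks of
finite rate. Under (A) and (M), the Gaussian scheme of \cite{CSE} is exactly optimal at
regular encoder rates and large reproduction rates. For scalars under the same
conditions, it gives the whole rate region at small distortion. We have not determined
the minimum distortion at small reproduction rates or, in general, at irregular encoder
rates. Without (M) we obtain only the leading correction, and the threshold $R_2^0$ of
Theorem~\ref{thm:main}(a) is not explicit.

\end{document}
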